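\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Optimal Adaptive Allocation in a Binary-Outcome SMART:\\ A Proof by Coin Tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential multiple assignment randomized trial (SMART) may randomize the same patient several times. For a two-stage SMART with a binary outcome, Ghosh, Chakraborty, Nahum-Shani, Patrick and Ghosh found the allocation ratios that minimize expected failures, stage by stage, at fixed precision. They also gave an adaptive process whose estimated ratios are strongly consistent and asymptotically normal. We give a short, self-contained proof that treats both stages and all three of their objective functions together. Optimality is one algebraic identity. The asymptotic results follow from the strong law and the central limit theorem for independent coin tosses, through one variance computation. No likelihood theory, martingale limit theorem or maximal inequality is invoked. We also give the exact condition that the burn-in must meet, and correct a first-stage variance term for the odds ratio and the relative risk.
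\end{abstract}

\section{Introduction}

A dynamic treatment regime (DTR) says which treatment to give first and what to do once the patient's response is known. A sequential multiple assignment randomized trial (SMART) compares such regimes. In the M-Bridge study of drinking among college students, for example, participants were randomized to early or late feedback. Those who then reported heavy drinking were randomized again, to online coaching or to a resource email. As outcomes accumulate in a trial of this kind, there is an ethical case for tilting each randomization toward the better option. \citet{cheung} do so by Q-learning, and \citet{norwood} by Thompson sampling.

\citet{ghosh}, motivated by M-Bridge, base the tilt on the two-arm optimality criterion of \citet{rsihr}. Their main result has three parts: formulas for the optimal allocation ratios, almost sure convergence of the estimated ratios under an adaptive process, and asymptotic normality with explicit variances. The ratios are derived separately for each stage and objective function. Convergence rests on \citet{rsihr} and \citet{mpg}. Normality is obtained from the likelihood of the whole trial, through the theory of \citet{rfd} for response-driven designs.

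The general theory of adaptive allocation offers two other routes. One uses a martingale strong law and a martingale central limit theorem; see \citet{huzhang}, the review by \citet{zhang}, and the recent treatment by \citet{ydk}. The other, which is the closest to ours, is that of \citet{mp}. They prove that the responses observed on each arm form an independent sample, and then transfer limit theorems to the random sample sizes. The convergence of the allocation proportions needs a separate argument.

Here we build the trial directly from six lists of coin tosses and one list of uniform numbers. Independence then holds by construction. Convergence becomes a statement about individual sample paths, and a second moment shows that the random sample sizes may be replaced by fixed ones. Apart from routine tools (dominated convergence, Slutsky's lemma and the delta method), we use two facts about the number $H_n$ of heads in $n$ independent tosses of a coin with head probability $\theta$:
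\[
H_n/n\to\theta\ \text{ a.s.\ (Borel)},\qquad
\frac{H_n-n\theta}{\sqrt n}\dto N\bigl(0,\theta(1-\theta)\bigr)\ \text{ (de Moivre--Laplace)}.
\]

The individual devices are known; our contribution is the short proof assembled from them. The optimization is the Cauchy--Schwarz argument of \citet{stuart}, applied to a problem of the type studied by \citet{jt}. Lists of outcomes drawn in advance are the reward-stack model of bandit theory \citep[Section~4.6]{ls}. Showing that the estimates have some limit before identifying it is a step used by \citet{huzhang} and \citet{ydk}. The variance computation is the one behind Wald's second identity \citep{crt}.

Section~\ref{s:frame} fixes notation. Sections~\ref{s:opt} and~\ref{s:adapt} state the optimality and limit results, Section~\ref{s:test} applies them to testing, and Section~\ref{s:disc} compares them with the original. The proof of the main result occupies Appendices~\ref{a:opt}--\ref{a:delta}.

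\section{General Framework}\label{s:frame}

A patient first receives $A$ or $B$. After $A$, a responder continues with $A'$ and a non-responder is randomized to $C$ or $D$. After $B$, the corresponding treatments are $B'$, $E$ and $F$. The set of treatment sequences is thus
\[
\mathcal C=\{AA',AC,AD,BB',BE,BF\}.
\]
Whatever happened to earlier patients, a patient given $A$ or $B$ responds with probability $\gamma_A$ or $\gamma_B$, and a patient who follows $c\in\mathcal C$ has a successful final outcome with probability $p_c$. These probabilities lie in $(0,1)$. As in \citet{ghosh}, $\gamma_A$ and $\gamma_B$ are known constants. Write $p=(p_c)_{c\in\mathcal C}$, and $q_j=1-p_j$ for any subscript $j$. Every definition made for branch $A$ is also made for branch $B$.

The three randomizations correspond to the three \emph{pairs}
\[
(j,k)=(AC,AD),\quad (BE,BF),\quad (A,B).
\]
If the two options of a pair receive $n_j$ and $n_k$ patients, the allocation ratio is $\tau_j=n_j/n_k$ and the two shares are
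\begin{equation}\label{e:rho}
\rho_j=\frac{\tau_j}{1+\tau_j},\qquad \rho_k=\frac1{1+\tau_j}.
\end{equation}
A patient who starts on $A$ succeeds with probability
\begin{equation}\label{e:pA}
p_A=\gamma_Ap_{AA'}+(1-\gamma_A)\mu_A,\qquad\text{where }\ \mu_A=\rho_{AC}\,p_{AC}+\rho_{AD}\,p_{AD}.
\end{equation}
The probabilities of following the three sequences of this branch are
\begin{equation}\label{e:pi}
\pi_{AA'}=\rho_A\gamma_A,\qquad \pi_{AC}=\rho_A(1-\gamma_A)\rho_{AC},\qquad \pi_{AD}=\rho_A(1-\gamma_A)\rho_{AD}.
\end{equation}

\section{Optimal Allocation Criteria}\label{s:opt}

Let $g$ be an objective function comparing two success probabilities, and let $g_j,g_k$ be its two partial derivatives at $(p_j,p_k)$. For a fixed $\epsilon>0$, the criterion for the pair $(j,k)$ is to
\begin{equation}\label{e:crit}
\text{minimize}\quad L=n_jq_j+n_kq_k\qquad\text{subject to}\quad
V=\frac{g_j^2p_jq_j}{n_j}+\frac{g_k^2p_kq_k}{n_k}=\epsilon,
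\end{equation}
over real $n_j,n_k>0$. Here $L$ is the expected number of failures, and $V$ is the asymptotic variance of $g$ evaluated at two binomial proportions.

The two second-stage problems are solved first. Their solutions fix $p_A$ and $p_B$ through \eqref{e:pA}. Every patient starts on $A$ or $B$, so the expected number of failures in the entire SMART is $n_Aq_A+n_Bq_B$. The first-stage problem of \citet{ghosh} is therefore \eqref{e:crit} for the pair $(A,B)$.

\subsection{Optimal Allocation Ratios}

The objective function matters only through a weight $w$. The table lists $w$, its logarithmic derivative $\ell=w'/w$, and the set $J\subset[0,1]$ on which $w$ is finite and positive.

\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcccc}
\toprule
Objective function & $g(x,y)$ & $w(x)$ & $\ell(x)$ & $J$\\
\midrule
Simple difference & $x-y$ & $\sqrt x$ & $\dfrac1{2x}$ & $(0,1]$\\
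Odds ratio & $\dfrac{x(1-y)}{y(1-x)}$ & $\dfrac1{\sqrt x\,(1-x)}$ & $\dfrac{3x-1}{2x(1-x)}$ & $(0,1)$\\
Relative risk & $\dfrac{1-x}{1-y}$ or $\dfrac{1-y}{1-x}$ & $\dfrac{\sqrt x}{1-x}$ & $\dfrac{1+x}{2x(1-x)}$ & $(0,1)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{t:opt}
For each objective function, each of the three problems has a unique global minimizer. The optimal ratios are
\begin{equation}\label{e:tau}
\tau_{AC}^*=\frac{w(p_{AC})}{w(p_{AD})},\qquad
\tau_{BE}^*=\frac{w(p_{BE})}{w(p_{BF})},\qquad
\tau_A^*=\frac{w(p_A)}{w(p_B)},
\end{equation}
where $p_A$ and $p_B$ are computed from \eqref{e:pA} at $\tau_{AC}^*$ and $\tau_{BE}^*$.
\end{theorem}

The proof is in Appendix~\ref{a:opt}. From now on, the quantities in \eqref{e:rho}--\eqref{e:pi} are evaluated at the optimal ratios, so that they are functions of $p$ alone.

\section{Adaptive Allocation Process}\label{s:adapt}

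Since $p$ is unknown, the trial runs on estimates. Let
\[
\Theta=\{x\in[0,1]^{\mathcal C}:\ x_{AC},x_{AD},x_{BE},x_{BF}\in J\}.
\]
For $x\in\Theta$, define $\tau_j^*(x)$ and $\pi_c(x)$ by putting $x$ in place of $p$ in \eqref{e:rho}--\eqref{e:pi} and \eqref{e:tau}. The averages in \eqref{e:pA} then lie in $J$, because $\gamma_A,\gamma_B<1$. Hence $\tau_j^*(\cdot)$ and $\pi_c(\cdot)$ are positive and continuous on $\Theta$. They are also smooth near $p$.

Among the first $n$ patients, let $n_{j,n}$ be the number who received the treatment or sequence $j$. Let $\hat p_{c,n}$ be the proportion of successes on sequence $c$, and put
\[
\hat p_n=(\hat p_{c,n})_{c\in\mathcal C},\qquad \hat\tau_{j,n}=\tau_j^*(\hat p_n).
\]
The adaptive process randomizes patient $i$ with the ratios $\hat\tau_{j,i-1}$. Equivalently, given the past, patient $i$ follows sequence $c$ with probability $\pi_c(\hat p_{i-1})$.

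Call the history of the first $m$ patients \emph{admissible} if the three estimated ratios are defined, finite and positive. This says that all six sequences have occurred and $\hat p_m\in\Theta$. The latter condition asks for a success on each non-responder sequence and, for the odds ratio and relative risk, a failure as well. So every continuation of an admissible history is admissible.

To state the variances, put
\begin{align}
u_c&=p_cq_c/\pi_c(p) &&(c\in\mathcal C),\notag\\
\kappa_c&=\rho_c\{1+\ell(p_c)(p_c-\mu_A)\} &&(c=AC,AD),\label{e:kappa}\\
u_A&=\gamma_A^2u_{AA'}+(1-\gamma_A)^2\bigl(\kappa_{AC}^2u_{AC}+\kappa_{AD}^2u_{AD}\bigr).\label{e:uA}
\end{align}

\begin{theorem}\label{t:lim}
Start the adaptive process from any admissible history. For each objective function, each $c\in\mathcal C$ and each pair $(j,k)$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] Almost surely, $\hat p_n\to p$ and $n_{c,n}/n\to\pi_c(p)$. Both the estimated ratio $\hat\tau_{j,n}$ and the realized ratio $n_{j,n}/n_{k,n}$ converge almost surely to $\tau_j^*$.
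\item[(b)] $\sqrt n\,(\hat p_n-p)\dto N\bigl(0,\operatorname{diag}(u_c)_{c\in\mathcal C}\bigr)$.
\item[(c)] $\sqrt n\,(\hat\tau_{j,n}-\tau_j^*)\dto N(0,\sigma_j^2)$, where
\begin{equation}\label{e:sigma}
\sigma_j^2=(\tau_j^*)^2\bigl\{\ell(p_j)^2u_j+\ell(p_k)^2u_k\bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

A zero variance means a point mass at zero. The three parts are proved in Appendices~\ref{a:as}, \ref{a:clt} and~\ref{a:delta}.

\citet{ghosh} assume in their derivation that the estimates lie in $(0,1)$, which implies admissibility. The next statement, proved in Appendix~\ref{a:burn}, shows that admissibility is exactly what a burn-in has to achieve.

\begin{corollary}\label{c:burn}
Use any randomization during a burn-in of fixed length and afterwards until the history is admissible. Then use the adaptive process. Let $G$ be the event that an admissible history is reached.
If $\Prob(G)>0$, Theorem~\ref{t:lim} holds conditionally on $G$. Outside $G$, the estimated ratios do not all converge to the optimal ones. If the initial randomization is $1{:}1$, then $\Prob(G)=1$.
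\end{corollary}

\section{Hypothesis Testing}\label{s:test}

The embedded DTR that starts with $A$ and gives $C$ to non-responders has success probability $\gamma_Ap_{AA'}+(1-\gamma_A)p_{AC}$, and the other three are analogous. The difference between two distinct DTRs is therefore $\sum_c\alpha_cp_c$ for a known vector $\alpha\ne0$. If this difference is zero, the Wald statistic satisfies
\[
Z=\frac{\sum_c\alpha_c\hat p_{c,n}}{\sqrt{\sum_c\alpha_c^2\,\hat p_{c,n}(1-\hat p_{c,n})/n_{c,n}}}\dto N(0,1).
\]
Indeed, put $s^2=\sum_c\alpha_c^2u_c>0$ and multiply the numerator and denominator by $\sqrt n$. The first tends in law to $N(0,s^2)$ by Theorem~\ref{t:lim}(b), and the second tends almost surely to $s$ by Theorem~\ref{t:lim}(a).

\section{Discussion}\label{s:disc}

Two reductions make the proof short. For optimization, each randomization is the same two-arm problem, so one identity replaces six derivations. For asymptotics, the SMART is a single experiment with six arms. Its stages enter Appendices~\ref{a:as} and~\ref{a:clt} only through the functions $\pi_c$, which need only be positive, continuous and of sum one. The general theories cited in the introduction cover wider classes of designs, and some also give rates and the limit law of the \emph{realized} proportions. The result of \citet{ghosh} needs neither, since its limit law concerns the \emph{estimated} ratios.

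Appendix~\ref{a:match} checks our formulas against the January 2024 version of that paper. They agree for all optimal ratios, all second-stage variances, and everything concerning the simple difference. For the odds ratio and the relative risk, two first-stage expressions in its appendix need correction.

First, the probability of assigning $A$ is printed as $\sqrt l/(\sqrt l+\sqrt m)$, with quantities $l,m$ whose quotient is already $\hat\tau_A$. The rule that targets the optimum is $l/(l+m)$, as used here. Our proof also covers the printed rule, with $\pi_c$ changed accordingly, but the realized first-stage ratio then tends to $\sqrt{\tau_A^*}$.

Second, the first-stage variance has the form \eqref{e:sigma}, but it takes $u_A$ and $u_B$ from the simple-difference calculation. By \eqref{e:kappa}, these depend on the objective function. For example, let $(p_{AC},p_{AD})=(0.8,0.2)$. The simple difference and the odds ratio both give $\tau_{AC}^*=2$ and $\mu_A=0.6$. Yet $(\kappa_{AC},\kappa_{AD})$ is $(3/4,0)$ for the former and $(5/4,1/2)$ for the latter, so the borrowed coefficients understate $u_A$.

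\begin{thebibliography}{99}

\bibitem[Cheung et~al.(2015)]{cheung}
Cheung, Y.~K., B.~Chakraborty, and K.~W. Davidson (2015). Sequential multiple assignment randomized trial (SMART) with adaptive randomization for quality improvement in depression treatment program. \emph{Biometrics} 71, 450--459.

\bibitem[Chow et~al.(1965)]{crt}
Chow, Y.~S., H.~Robbins, and H.~Teicher (1965). Moments of randomly stopped sums. \emph{Annals of Mathematical Statistics} 36, 789--799.

\bibitem[Ghosh et~al.(2024)]{ghosh}
Ghosh, R., B.~Chakraborty, I.~Nahum-Shani, M.~E. Patrick, and P.~Ghosh (2024). Optimal adaptive SMART designs with binary outcomes. arXiv:2401.03326, version of January 2024.

\bibitem[Hu and Zhang(2004)]{huzhang}
Hu, F. and L.-X. Zhang (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. \emph{Annals of Statistics} 32, 268--301.

\bibitem[Jennison and Turnbull(2000)]{jt}
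Jennison, C. and B.~W. Turnbull (2000). \emph{Group Sequential Methods with Applications to Clinical Trials}. Chapman \& Hall/CRC.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
Lattimore, T. and C.~Szepesv\'ari (2020). \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Melfi and Page(2000)]{mp}
Melfi, V.~F. and C.~Page (2000). Estimation after adaptive allocation. \emph{Journal of Statistical Planning and Inference} 87, 353--363.

\bibitem[Melfi et~al.(2001)]{mpg}
Melfi, V.~F., C.~Page, and M.~Geraldes (2001). An adaptive randomized design with application to estimation. \emph{Canadian Journal of Statistics} 29, 107--116.

\bibitem[Norwood et~al.(2024)]{norwood}
Norwood, P., M.~Davidian, and E.~Laber (2024). Adaptive randomization methods for sequential multiple assignment randomized trials (SMARTs) via Thompson sampling. arXiv:2401.03268.

\bibitem[Rosenberger et~al.(1997)]{rfd}
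Rosenberger, W.~F., N.~Flournoy, and S.~D. Durham (1997). Asymptotic normality of maximum likelihood estimators from multiparameter response-driven designs. \emph{Journal of Statistical Planning and Inference} 60, 69--76.

\bibitem[Rosenberger et~al.(2001)]{rsihr}
Rosenberger, W.~F., N.~Stallard, A.~Ivanova, C.~N. Harper, and M.~L. Ricks (2001). Optimal adaptive designs for binary response trials. \emph{Biometrics} 57, 909--913.

\bibitem[Stuart(1954)]{stuart}
Stuart, A. (1954). A simple presentation of optimum sampling results. \emph{Journal of the Royal Statistical Society, Series B} 16, 239--241.

\bibitem[Yagouti et~al.(2026)]{ydk}
Yagouti, R., R.~Degenne, and E.~Kaufmann (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

\bibitem[Zhang(2006)]{zhang}
Zhang, L.-X. (2006). Adaptive allocation theory in clinical trials. arXiv:math/0612811.

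\end{thebibliography}

\appendix
\section{Appendix: Technical Details}

\subsection{Derivation of the Optimal Allocation Ratios}\label{a:opt}

Put $b_j=|g_j|\sqrt{p_j}$ and $b_k=|g_k|\sqrt{p_k}$, so that $V=q_jb_j^2/n_j+q_kb_k^2/n_k$. Expanding both sides shows that
\[
LV=(q_jb_j+q_kb_k)^2+\frac{q_jq_k}{n_jn_k}\,(b_jn_k-b_kn_j)^2 .
\]
On the constraint $V=\epsilon$, therefore, $L$ is least exactly when $n_j/n_k=b_j/b_k$. Exactly one point with this ratio satisfies the constraint.

For the three objective functions, $|g_j|$ equals $1$, $g/(p_jq_j)$ and $g/q_j$ respectively, and the same holds with $k$ in place of $j$. In each case $b_j/b_k=w(p_j)/w(p_k)$. Applying this to the two second-stage pairs and then to $(A,B)$ proves Theorem~\ref{t:opt}. \qed

\subsection{Derivation of the Almost Sure Limits}\label{a:as}

\paragraph{Construction.}
Fix an admissible history of $m$ patients. Take mutually independent variables $U_i$ ($i>m$), uniform on $[0,1)$, and $X_{c,r}$ ($c\in\mathcal C$, $r\ge1$), Bernoulli with mean $p_c$. Call $X_{c,1},X_{c,2},\dots$ \emph{list $c$}. When patient $i>m$ arrives, cut $[0,1)$ into six consecutive half-open intervals of lengths $\pi_c(\hat p_{i-1})$, in a fixed order. The patient follows the sequence $c$ whose interval contains $U_i$, and the outcome is the first unread entry of list $c$.

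This process has the law of the trial. To prescribe the sequences $c_i$ and outcomes $y_i\in\{0,1\}$ for $m<i\le n$ is to confine each of these $U_i$ to a fixed interval and to prescribe $n-m$ fixed, distinct list entries. That event has probability
$\prod_{m<i\le n}\pi_{c_i}(\hat p_{i-1})\,p_{c_i}^{y_i}q_{c_i}^{1-y_i}$, as required.

\paragraph{Convergence.}
By Borel's strong law, almost surely the running averages of each list $c$ tend to $p_c$, and for every rational $t\in[0,1]$ the indices $i$ with $U_i<t$ have limiting frequency $t$. Fix such a sample path. Squeezing between rational thresholds shows that, on this path, for \emph{every} sequence $t_i\to t$ in $[0,1]$,
\begin{equation}\label{e:equi}
\frac1n\,\#\{m<i\le n:\ U_i<t_i\}\to t .
\end{equation}

If list $c$ is read infinitely often, then $\hat p_{c,n}\to p_c$. If not, $\hat p_{c,n}$ is eventually constant. Since $\Theta$ is a product set containing $p$ and every $\hat p_n$ with $n\ge m$, it follows that $\hat p_n$ converges to some $x\in\Theta$. By continuity, the endpoints of the six intervals converge too. Applying \eqref{e:equi} to the two endpoints of interval $c$ gives
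\[
n_{c,n}/n\to\pi_c(x)>0 .
\]
So every list is read infinitely often, and $x=p$. Continuity now gives $\hat\tau_{j,n}\to\tau_j^*$, and \eqref{e:pi} gives $n_{j,n}/n_{k,n}\to\rho_j/\rho_k=\tau_j^*$. This proves Theorem~\ref{t:lim}(a). \qed

\subsection{Derivation of the Asymptotic Distribution of the Success Proportions}\label{a:clt}

Fix $c$, and put $\xi_r=X_{c,r}-p_c$ and $S_c(h)=\xi_1+\dots+\xi_h$. Let $N_c=n_{c,n}-n_{c,m}$ be the number of entries of list $c$ read by time $n$, and let $K_c=\lfloor n\pi_c(p)\rfloor$. Both are at most $n$, so
\[
S_c(N_c)-S_c(K_c)=\sum_{r=1}^n a_r\xi_r,\qquad a_r=\mathbf 1\{r\le N_c\}-\mathbf 1\{r\le K_c\}.
\]
Whether the trial asks for entry $r$ by time $n$ is determined by the $U_i$, the other five lists, and the entries of list $c$ before the $r$th. Hence $\xi_r$ is independent of $(a_1,\dots,a_r,\xi_1,\dots,\xi_{r-1})$. Since $\Ex\xi_r=0$, the cross terms in the square of the sum have mean zero, and
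\begin{equation}\label{e:wald}
\Ex\bigl[\{S_c(N_c)-S_c(K_c)\}^2\bigr]=p_cq_c\sum_{r=1}^n\Ex a_r^2=p_cq_c\,\Ex|N_c-K_c|=o(n).
\end{equation}
The last step holds because $|N_c-K_c|/n$ is at most one and tends to zero almost surely, by part (a).

Now $n_{c,n}(\hat p_{c,n}-p_c)$ differs from $S_c(N_c)$ by a constant, which comes from the first $m$ patients. So \eqref{e:wald} and Chebyshev's inequality give
\[
\sqrt n\,(\hat p_{c,n}-p_c)=\frac{n}{n_{c,n}}\left\{\frac{S_c(K_c)}{\sqrt n}+o_P(1)\right\}.
\]
The $K_c$ are not random, so the six variables $S_c(K_c)$ are independent centered binomials. By de Moivre--Laplace, $S_c(K_c)/\sqrt n\dto N(0,\pi_c(p)p_cq_c)$, and by independence the convergence is joint. Since $n/n_{c,n}\to1/\pi_c(p)$, Slutsky's lemma proves Theorem~\ref{t:lim}(b). \qed

\subsection{Derivation of the Asymptotic Variances of the Allocation Ratios}\label{a:delta}

By \eqref{e:pA} and \eqref{e:tau},
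\[
\mu_A\{w(p_{AC})+w(p_{AD})\}=w(p_{AC})\,p_{AC}+w(p_{AD})\,p_{AD}.
\]
Differentiating with respect to $p_c$, for $c=AC$ or $AD$, gives
\[
\frac{\partial\mu_A}{\partial p_c}=\frac{w(p_c)+w'(p_c)(p_c-\mu_A)}{w(p_{AC})+w(p_{AD})}=\kappa_c .
\]
Let $(W_c)_{c\in\mathcal C}$ be the independent normal limits in part (b). By the delta method, the plug-in estimate of $p_A$, centered and scaled by $\sqrt n$, has the limit
\[
W_A=\gamma_AW_{AA'}+(1-\gamma_A)(\kappa_{AC}W_{AC}+\kappa_{AD}W_{AD}),
\]
jointly with the analogous limit $W_B$. The variance of $W_A$ is \eqref{e:uA}. The variables $W_A$ and $W_B$ involve disjoint sets of the $W_c$. Thus, for each of the three pairs, $W_j$ and $W_k$ are independent centered normals with variances $u_j$ and $u_k$. The delta method for $w(p_j)/w(p_k)$ gives
\[
\sqrt n\,(\hat\tau_{j,n}-\tau_j^*)\dto\tau_j^*\{\ell(p_j)W_j-\ell(p_k)W_k\}.
\]
This limit has variance \eqref{e:sigma}, which proves Theorem~\ref{t:lim}(c). \qed

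\subsection{Derivation of the Burn-in Condition}\label{a:burn}

Partition $G$ according to the history at the moment when adaptation starts. There are countably many such histories. Theorem~\ref{t:lim} holds conditionally on each, with the same limits, so by dominated convergence it holds conditionally on $G$.

Outside $G$, at every time at least one estimated ratio is zero, infinite or undefined. The three ratios therefore cannot all converge to finite positive limits.

Under $1{:}1$ randomization continued forever, patients are independent and identically distributed, and each of the twelve combinations of sequence and outcome has positive probability. Almost surely all twelve occur, and the history is then admissible. This proves Corollary~\ref{c:burn}. \qed

\medskip
A burn-in of fixed length is not enough by itself. With positive probability, an equally randomized burn-in of $30$ patients contains all six sequences, with only failures on $AC$ and only successes elsewhere. If the simple-difference rule is used from then on, it never assigns $AC$ again, and $\hat\tau_{AC,n}=0$ forever.

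\subsection{Comparison with the Original Formulas}\label{a:match}

This subsection only translates notation. Put
\[
P_A=(1+\tau_{AC}^*)p_A=\gamma_Ap_{AA'}(1+\tau_{AC}^*)+(1-\gamma_A)(\tau_{AC}^*p_{AC}+p_{AD}).
\]
Let $Q_A=(1+\tau_{AC}^*)q_A$, which is the same expression with $q$ in place of $p$, and let $\lambda=(1+\tau_{AC}^*)/(1+\tau_{BE}^*)$. For the three objective functions in turn, $w(p_A)/w(p_B)$ equals
\[
\lambda^{-1/2}\sqrt{\frac{P_A}{P_B}},\qquad
\lambda^{3/2}\sqrt{\frac{P_B}{P_A}}\;\frac{Q_B}{Q_A},\qquad
\lambda^{1/2}\sqrt{\frac{P_A}{P_B}}\;\frac{Q_B}{Q_A}.
\]
These are the first-stage ratios in Section~3.1 of \citet{ghosh}.

For $c\in\mathcal C$, our $u_c$ is their $v_c^{-1}$, while $u_A,u_B$ take the place of their $v_A,v_B$. With $x=p_j$ and $y=p_k$, formula \eqref{e:sigma} reads
\[
4\sigma_j^2=
\begin{cases}
\dfrac{u_j}{xy}+\dfrac{u_k\,x}{y^3} & \text{(simple difference)},\\[3ex]
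\dfrac{u_j(1-3x)^2(1-y)^2y}{x^3(1-x)^4}+\dfrac{u_k(1-3y)^2}{x(1-x)^2y} & \text{(odds ratio)},\\[3ex]
\dfrac{u_j(1+x)^2(1-y)^2}{x(1-x)^4y}+\dfrac{u_k(1+y)^2x}{(1-x)^2y^3} & \text{(relative risk)}.
\end{cases}
\]
These are their variance expressions, on the $\sqrt n$ scale.

Finally, for the simple difference write $a=\sqrt{p_{AC}}$ and $b=\sqrt{p_{AD}}$. Then $\mu_A=a^2-ab+b^2$, so
\[
\kappa_{AC}=1-\frac b{2a}=\frac{2a^3+3a^2b-b^3}{2a(a+b)^2},
\]
and symmetrically for $\kappa_{AD}$. These are the coefficients in their formula for $v_A$, so $u_A=v_A$ in this case. For the other two objective functions the coefficients are given by \eqref{e:kappa}, as explained in Section~\ref{s:disc}.

\end{document}
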